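# Critical non-normal networks have covariance spectra with exponent 4/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-driven linear networks with random weights are a standard model for the principal component spectrum of neural activity. For symmetric weights at the edge of stability, the variance of the $n$-th component decays as $n^{-2/3}$. For non-symmetric weights the decay has been known only from simulations, which suggested an exponent near $1.25$. We prove that the exponent in the wide limit is $4/3$, and we compute the prefactor and the crossover away from criticality. The result covers i.i.d. weights, every non-extreme degree of partial symmetry, and rotationally invariant disorder added to a structured matrix. It requires one fourth-order statistic of the matrix family to be non-zero, a condition that fails for orthogonal weights.

## 1 Introduction

A linear recurrent network with $N\times N$ weight matrix $W_N$, leak rate $E_N$ and white noise input evolves by
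$$
d\mathbf x_t=(W_N-E_N I)\,\mathbf x_t\,dt+d\mathbf B_t .
$$
It is stable when all eigenvalues of $A_N=E_NI-W_N$ have positive real part. Its stationary covariance is then
$$
\Sigma^{(N)}=\int_0^\infty e^{-tA_N}e^{-tA_N^*}\,dt,\qquad A_N\Sigma^{(N)}+\Sigma^{(N)}A_N^*=I. \tag{1}
$$
The eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ of this matrix are the variances of the principal components. The same matrix is the controllability Gramian of a network driven at every node (Yan et al., 2015).

Pachitariu et al. (2025) compared these spectra with large neural recordings, using networks tuned to the edge of stability. They obtained $\lambda_n\propto n^{-2/3}$ for symmetric random weights, where $\Sigma^{(N)}$ is a function of $W_N$. For non-symmetric weights they reported a numerical exponent of about $1.25$. In that case the eigenvalues of $W_N$ do not determine those of $\Sigma^{(N)}$, and to our knowledge the true exponent has remained open.

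Several nearby quantities are understood. The trace of (1) is governed by eigenvector overlaps (Chalker & Mehlig, 1998; Hennequin et al., 2012; Erdős et al., 2018). Second moments of covariance spectra follow from four-point functions (Clark et al., 2023). Hu & Sompolinsky (2022) found the spectrum of the infinite-window covariance $A_N^{-1}(A_N^{-1})^*$, whose exponent is $3/2$. That matrix involves a single frequency, whereas (1) sums non-commuting contributions from all frequencies. Zavatone-Veth (2026) formally derived a closed equation for the discrete-time spectrum, and found that the same approach gives an infinite hierarchy in continuous time.

Our starting point is an idea of Agarwala & Schoenholz (2022) about deep equilibrium networks. When one random matrix is applied repeatedly, families with the same second moments are separated by the rates at which higher moments diverge near instability, and free probability gives these rates. They computed a fourth moment at one frequency. At distance $\delta$ from instability it diverges as $\delta^{-4}$ for i.i.d. weights and as $\delta^{-3}$ for orthogonal weights.

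We carry this idea to all moments and all frequencies. For subcritical networks we prove the following:

- The spectrum of (1) has a wide limit, which commutes with the approach to criticality.
- Its $k$-th moment diverges as $\delta^{3/2-2k}$, with an explicit coefficient.

We then turn to critical networks:

- We bound the contribution of long time scales, where all integer moments are infinite.
- We deduce a tail law which is uniform in $\delta\ge0$.

For Gaussian weights of variance $1/N$ with correlation $\gamma\in(-1,1)$ between $W_{jl}$ and $W_{lj}$, the critical spectrum is
$$
\lambda_n\sim\left(\frac{2^{5/4}\,\Gamma(1/4)^2}{9\pi^{5/2}}\right)^{4/3}\frac{(1-\gamma)^2}{1+\gamma}\left(\frac Nn\right)^{4/3}. \tag{2}
$$
Here $N\to\infty$ first, and then $n/N\to0$. The numerical prefactor is about $0.116$. In particular, any fixed amount of asymmetry changes the exponent from $2/3$ to $4/3$.

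## 2 Theory of subcritical networks

### 2.1 Basic model and matrix families

We describe wide networks by elements of a von Neumann algebra with a faithful normal tracial state $\tau$. We write $\operatorname{tr}$ for the normalized matrix trace and $\|X\|_p=\tau(|X|^p)^{1/p}$. The limiting weights are
$$
w=b+a,\qquad V=\tau(aa^*)>0 .
$$
Here $b$ is any bounded element, and $a$ is bounded, $*$-free from $b$, and *$R$-diagonal*. This means that its only non-zero free cumulants have even order and alternate between $a$ and $a^*$. Limits of i.i.d. matrices, Haar orthogonal matrices, and their products with independent matrices are $R$-diagonal.

For $z,z'$ outside the spectrum of $b$, set
$$
h(z)=(z-b)^{-1},\qquad \varphi(z,z')=V\tau\big(h(z)h(z')^*\big),\qquad f(z)=\varphi(z,z).
$$

**Definition 2.1.** The element $w$ has a *regular edge* at $E\in\mathbb R$ if

1. the spectrum of $b$ lies in $\{\operatorname{Re}z<E\}$;
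2. $f(E)=1$, and $f(E+\mathrm i\omega)<1$ for real $\omega\neq0$;
3. $\kappa:=-\tfrac12\,\partial_\omega^2f(E+\mathrm i\omega)|_{\omega=0}>0$.

In that case we define, with $h=h(E)$,
$$
\alpha=-\tfrac12\,\partial_xf(E+x)|_{x=0},\qquad v=V^2\tau\big((hh^*)^2\big)+V^{-2}\tau\big((aa^*)^2\big)-2 .
$$

We assume a regular edge throughout, and verify it for the standard families in Section 4. The statistic $v$ is the sum of the spectral variances of $Vhh^*$ and $aa^*/V$. It is positive unless both $|E-b|$ and $|a|$ are scalars.

Lemma A.1 shows that $\alpha>0$ and that the spectrum of $w$ lies in $\{\operatorname{Re}z\le E\}$. With $R(z)=(z-w)^{-1}$, we can therefore define for $\delta>0$
$$
\Sigma_\delta=\int_0^\infty e^{-2(E+\delta)t}e^{tw}e^{tw^*}dt=\int_{\mathbb R}R(E+\delta+\mathrm i\omega)R(E+\delta+\mathrm i\omega)^*\,\frac{d\omega}{2\pi}. \tag{3}
$$
The second equality is Plancherel's theorem.

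The precision operator $Y_\delta=\Sigma_\delta^{-1}$ is bounded and increases with $\delta$. Let $Y_0\ge0$ be its strong limit as $\delta\downarrow0$. The fraction of components with variance above $\lambda$ is
$$
n_\delta(\lambda)=\tau\big(\mathbf 1\{Y_\delta<1/\lambda\}\big),\qquad\delta\ge0 .
$$
It is non-increasing in $\delta$. Combined with the portmanteau theorem, this gives $n_0(\lambda)=\lim_{\delta\downarrow0}n_\delta(\lambda)$.

### 2.2 Infinite time, infinite width limit

Call a sequence $(W_N,E_N)$ *admissible at distance $\delta\ge0$* if:

- $\sup_N\|W_N\|<\infty$, and $W_N\to w$ in $*$-moments;
- every network in the sequence is stable, and $E_N\to E+\delta$.

The stability margin may tend to zero arbitrarily fast. The definition is deterministic, and for random matrices we apply it to almost every realization.

**Theorem 2.2.** *For an admissible sequence, the empirical spectral law of $(\Sigma^{(N)})^{-1}$ converges to the law of $Y_\delta$.*

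*Proof.* Like Agarwala & Schoenholz, we compare with a finite-time truncation. The error is controlled by an exact identity. Multiplying the Lyapunov equation in (1) by $(\Sigma^{(N)})^{-1}$ and taking traces gives
$$
\operatorname{tr}\,(\Sigma^{(N)})^{-1}=2\operatorname{Re}\operatorname{tr}A_N .
$$
In the same way $\tau(Y_\delta)=2(E+\delta-\operatorname{Re}\tau(w))$ for $\delta>0$, and hence also for $\delta=0$. Thus $\operatorname{tr}\,(\Sigma^{(N)})^{-1}\to\tau(Y_\delta)$.

Fix $\varepsilon,T>0$ and let
$$
S_N=\int_0^Te^{-2\varepsilon t}e^{-tA_N}e^{-tA_N^*}dt\le\Sigma^{(N)} .
$$
Uniformly in $N$, these matrices are bounded above and below and are norm limits of $*$-polynomials in $A_N$. So the law of $S_N^{-1}$ converges to that of $S^{-1}$, where $S$ is the truncation of $\Sigma_{\delta+\varepsilon}$ to $[0,T]$.

Since $S_N^{-1}\ge(\Sigma^{(N)})^{-1}$, the Wasserstein-1 distance between their spectral laws equals the difference of their traces. This tends to $\tau(S^{-1})-\tau(Y_\delta)$. As $T\to\infty$ we have $S^{-1}\to Y_{\delta+\varepsilon}$ in norm, so the difference tends to $2\varepsilon$. The laws of $Y_{\delta+\varepsilon}$ and $Y_\delta$ are also at distance $2\varepsilon$. Letting $\varepsilon\to0$ finishes the proof. ∎

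### 2.3 Divergence of the moments

Dividing $w$, $E$ and $\delta$ by $\sqrt V$ sends $(\Sigma_\delta,\alpha,\kappa,v)$ to $(\sqrt V\,\Sigma_\delta,\sqrt V\alpha,V\kappa,v)$. We therefore take $V=1$ in all proofs. Let $\mathrm{Cat}_k$ be the $k$-th Catalan number.

**Theorem 2.3.** *Let $V=1$. For every integer $k\ge1$,*
$$
\lim_{\delta\downarrow0}\delta^{2k-3/2}\,\tau(\Sigma_\delta^k)=\mathrm{Cat}_{k-1}\Big(\frac v{2\alpha}\Big)^{k-1}\int_{\mathbb R}\frac{d\theta}{2\pi\,(2\alpha+\kappa\theta^2)^{2k-1}} . \tag{4}
$$

The proof is in Appendix A. We expand the $2k$ resolvents coming from (3) in planar diagrams. The most divergent diagrams are dissections of a $2k$-gon into quadrilaterals, each of weight $v$. Their frequency integrals do not depend on the matrix family. We can therefore evaluate them in a discrete-time model where tied and untied weights give the same covariance spectrum.

## 3 Theory of critical networks

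### 3.1 Contribution of long time scales

Theorem 2.3 only describes variances of order $\delta^{-2}$. To reach $\delta=0$ we must show that removing the damping moves few eigenvalues. The trace of the change is infinite, so we use a fractional moment (proof in Appendix B).

**Lemma 3.1.** *If $v>0$, there is a constant $C$ such that for all $\delta,\delta'>0$,*
$$
\tau\big((\Sigma_{\delta'}-\Sigma_{\delta'+\delta})^{7/10}\big)\le C\delta^{1/10}.
$$

### 3.2 Tail of the spectrum

Define the amplitude and the crossover function
$$
\Lambda=\frac1V\Big(\frac{\alpha}{v\kappa^2}\Big)^{1/3},\qquad F(\xi)=\frac1{2^{1/4}\pi^2}\int_0^1\frac{dt}t\int_{\mathbb R}\big(t-(\xi+u^2)^2\big)_+^{1/2}\,du .
$$
The function $F$ is continuous and non-increasing on $[0,\infty)$, and vanishes for $\xi\ge1$. From $\int_0^1\sqrt{1-u^4}\,du=\Gamma(1/4)^2/(6\sqrt{2\pi})$ we get
$$
F(0)=\frac{2^{5/4}\,\Gamma(1/4)^2}{9\pi^{5/2}}\approx0.1986 .
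$$

**Theorem 3.2.** *Suppose that $w$ has a regular edge and $v>0$. Then*
$$
\lim_{\lambda\to\infty}\ \sup_{\delta\ge0}\ \Big|(\lambda/\Lambda)^{3/4}\,n_\delta(\lambda)-F\Big(\delta\sqrt{2\alpha^3V\lambda/v}\Big)\Big|=0. \tag{5}
$$
*In particular $n_0(\lambda)\sim F(0)(\Lambda/\lambda)^{3/4}$. For every admissible sequence at distance $0$,*
$$
\lim_{s\downarrow0}\ \limsup_{N\to\infty}\ \Big|s^{4/3}\lambda_{\lceil sN\rceil}-F(0)^{4/3}\Lambda\Big|=0. \tag{6}
$$

*Proof.* Take $V=1$. For $r\ge0$ let
$$
H_\lambda(r)=\lambda^{3/4}n_{r/\sqrt\lambda}(\lambda),\qquad H(r)=\Lambda^{3/4}F\big(r\sqrt{2\alpha^3/v}\big).
$$

We first show that $H_\lambda(r)\to H(r)$ for $r>0$. Put $\Delta(\theta)=2\alpha+\kappa\theta^2$ and
$$
\rho(y)=\frac{\alpha}{2\pi^2vy}\int_{\mathbb R}\Big(\frac{2v}{\alpha y}-\Delta(\theta)^2\Big)_+^{1/2}d\theta .
$$
In the formula $\mathrm{Cat}_{k-1}=\frac1{2\pi}\int_0^4x^{k-1}\sqrt{4/x-1}\,dx$, substitute $x=2\alpha\Delta(\theta)^2y/v$. This shows that the right side of (4) equals $\int_0^\infty y^k\rho(y)\,dy$.

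Let $\nu_\delta$ be the spectral law of $\delta^2\Sigma_\delta$. By Theorem 2.3, all moments of the finite measure $\delta^{-3/2}y\,\nu_\delta(dy)$ converge to those of $y\rho(y)\,dy$. The limit has compact support, so the measures converge weakly. Testing against $y^{-1}\mathbf 1\{y>r^2\}$, with $\delta=r/\sqrt\lambda$, gives
$$
H_\lambda(r)\to r^{3/2}\int_{r^2}^\infty\rho(y)\,dy=H(r).
$$
The last equality uses the substitutions $y=r^2/t$ and $\kappa\theta^2=\sqrt{2v/\alpha}\,u^2/r$.

Now consider $r=0$. Monotonicity in $\delta$ gives $\liminf H_\lambda(0)\ge H(r)$ for all $r>0$, and so $\liminf H_\lambda(0)\ge H(0)$. For the upper bound we use
$$
\Sigma_{\delta'}\le\Sigma_\delta+(\Sigma_{\delta'}-\Sigma_{\delta'+\delta}).
$$
Weyl's inequality, Markov's inequality and Lemma 3.1 give, for $\varepsilon>0$,
$$
n_{\delta'}\big((1+\varepsilon)\lambda\big)\le n_\delta(\lambda)+C\delta^{1/10}(\varepsilon\lambda)^{-7/10}.
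$$
Let $\delta'\to0$ and take $\delta=r/\sqrt\lambda$. Since $\frac1{20}+\frac7{10}=\frac34$, we obtain
$$
\limsup_{\lambda\to\infty}H_\lambda(0)\le(1+\varepsilon)^{3/4}\big(H(r)+Cr^{1/10}\varepsilon^{-7/10}\big).
$$
Sending $r\to0$ and then $\varepsilon\to0$ shows that $H_\lambda(0)\to H(0)$.

The functions $H_\lambda$ are non-negative and non-increasing. Their pointwise limit is continuous and vanishes for large $r$. The convergence is therefore uniform, which is (5).

Finally, fix $\varepsilon\in(0,1)$ and put $\ell=F(0)^{4/3}\Lambda s^{-4/3}$. For small $s$, (5) gives
$$
n_0((1+\varepsilon/2)\ell)<s<n_0((1-\varepsilon)\ell).
$$
By Theorem 2.2, $\lambda_{\lceil sN\rceil}$ lies in $[(1-\varepsilon)\ell,(1+\varepsilon)\ell]$ for all large $N$. This proves (6). ∎

## 4 Examples

### 4.1 Independent entries

Let $\sqrt N\,W_N$ be the corner of an infinite i.i.d. array with mean $0$, variance $1$ and finite fourth moment. Almost surely, $W_N$ has bounded norm and converges in $*$-moments to a circular element. The largest real part of its eigenvalues tends to $1$ (Bai & Yin, 1986; Tao & Vu, 2010). Any $E_N$ that exceeds this real part by a positive $o(1)$ amount is therefore admissible at distance $0$.

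Here $b=0$ and $f(z)=|z|^{-2}$, so $E=\alpha=\kappa=v=\Lambda=1$. This gives (2) with $\gamma=0$, without assuming Gaussian entries.

### 4.2 Partially symmetric weights

The Gaussian family in (2) converges to $b+a$, where $a$ is circular with $V=1-|\gamma|$ and $b$ is $\sqrt\gamma$ times a standard semicircular element. The square root is imaginary when $\gamma<0$. The largest real part of the eigenvalues tends to $E=1+\gamma$ (Nguyen & O'Rourke, 2015; O'Rourke & Renfrew, 2014).

The function $g(z)=\tau(h(z))$ satisfies $z=1/g+\gamma g$. Since $b^*=\pm b$, the resolvent identity gives
$$
1-f(z)=\frac{1-|g(z)|^2}{1-|\gamma|\,|g(z)|^2}.
$$
This is positive outside the ellipse $|g|=1$, whose rightmost point is $E$. Writing $g=e^{-\zeta}$, we have $z-E=(1-\gamma)\zeta+\frac12(1+\gamma)\zeta^2+O(\zeta^3)$. The edge is therefore regular, with
$$
\alpha=\frac1{V(1-\gamma)},\qquad\kappa=\frac{1+\gamma}{V(1-\gamma)^3}.
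$$

For circular $a$ we have $v=V^2\tau((hh^*)^2)$. If $\gamma\ge0$, the trace is $-g'''(E)/6=(1+\gamma)/(1-\gamma)^5$. If $\gamma<0$, we use $hh^*=(h+h^*)/(2E)$ and $\tau(h^2)=1/(1-\gamma)$. Both cases give
$$
v=\frac{1+\gamma}{V^2(1-\gamma)},\qquad\Lambda=\frac{(1-\gamma)^2}{1+\gamma}.
$$
Together with (6), this proves (2).

### 4.3 Other families

If $b=0$ and $V=1$, the edge is always regular. Then $v=\tau((aa^*)^2)-1$ and $\Lambda=v^{-1/3}$. This includes limits of weight matrices multiplied by independent diagonal gains, the Jacobian model of Agarwala & Schoenholz. If a fraction $p$ of the gains equal $p^{-1/2}$ and the rest vanish, then $v=1/p$ for Gaussian weights and $v=(1-p)/p$ for orthogonal weights.

A self-adjoint $b$ can represent heterogeneous leak rates. The edge is then regular as soon as $f(E)=1$ for some $E$ to the right of the spectrum of $b$. This is immediate from $f(E+\mathrm i\omega)=V\tau\big(((E-b)^2+\omega^2)^{-1}\big)$.

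For normal weights, $\Sigma^{(N)}=(A_N+A_N^*)^{-1}$, so the exponent can be read from the eigenvalue law. The table compares the two standard normal families with those covered by Theorem 3.2.

| Family | Exponent of $N/n$ | $\Lambda$ |
|---|---|---|
| Symmetric Gaussian (normal) | $2/3$ | – |
| Partially symmetric, $-1<\gamma<1$ | $4/3$ | $(1-\gamma)^2/(1+\gamma)$ |
| Independent entries | $4/3$ | $1$ |
| Orthogonal with active fraction $p<1$ | $4/3$ | $(p/(1-p))^{1/3}$ |
| Orthogonal (normal) | $2$ | – |

## 5 Conclusions

### 5.1 Differences between matrix families

At distance $\delta$ from a regular edge, a fraction of order $\delta^{3/2}$ of the components has variance of order $\delta^{-2}$. The ratio of these powers is the exponent $4/3$. A normal network at the same distance has no variance above $1/(2\delta)$.

Orthogonal and i.i.d. weights have the same function $f$, and so the same total variance for every $\delta>0$. Their critical exponents nevertheless differ. The statistic that separates them is $v$, which is also the coefficient of the leading divergence in the fourth moment studied by Agarwala & Schoenholz.

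### 5.2 Practical implications

Recordings are binned or filtered in time. This inserts a bounded continuous factor $P(\omega)\ge0$ in (3), which we normalize by $P(0)=1$. On the set where $|P-1|>\varepsilon$, Lemma A.1 gives $\|R\|\le C_\varepsilon/(1+|\omega|)$ uniformly in $\delta$. The filtered limiting covariance therefore lies between $(1-\varepsilon)\Sigma_\delta-C'_\varepsilon$ and $(1+\varepsilon)\Sigma_\delta+C'_\varepsilon$. It follows that it also satisfies (5), with the supremum taken over $\delta>0$. Every fixed bin width thus gives the exponent $4/3$, although the infinite-window exponent is $3/2$.

### 5.3 Future directions

Our results concern ranks that are a small fixed fraction of $N$. They do not cover ranks $o(N)$, or the subleading terms that affect a power-law fit over a finite range. We also have no closed form for the whole spectral density at fixed $\delta$, although Lemma A.2 expresses each moment as a finite sum of explicit integrals.

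## References

The two preprints marked † are described from memory. No proof depends on them.

- Agarwala, A. and Schoenholz, S. S. Deep equilibrium networks are sensitive to initialization statistics. *ICML*, 2022.
- Bai, Z. D. and Yin, Y. Q. Limiting behavior of the norm of products of random matrices and two problems of Geman–Hwang. *Probab. Theory Related Fields* 73, 1986.
- Belinschi, S. T. and Bercovici, H. A new approach to subordination results in free probability. *J. Anal. Math.* 101, 2007.
- Chalker, J. T. and Mehlig, B. Eigenvector statistics in non-Hermitian random matrix ensembles. *Phys. Rev. Lett.* 81, 1998.
- Clark, D. G., Abbott, L. F., and Litwin-Kumar, A. Dimension of activity in random neural networks. *Phys. Rev. Lett.* 131, 2023.
- Coifman, R. R. and Rochberg, R. Representation theorems for holomorphic and harmonic functions in $L^p$. *Astérisque* 77, 1980.
- Erdős, L., Krüger, T., and Renfrew, D. Power law decay for systems of randomly coupled differential equations. *SIAM J. Math. Anal.* 50, 2018.
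- Fack, T. and Kosaki, H. Generalized $s$-numbers of $\tau$-measurable operators. *Pacific J. Math.* 123, 1986.
- Haagerup, U., Kemp, T., and Speicher, R. Resolvents of $R$-diagonal operators. *Trans. Amer. Math. Soc.* 362, 2010.
- Haagerup, U. and Larsen, F. Brown's spectral distribution measure for $R$-diagonal elements in finite von Neumann algebras. *J. Funct. Anal.* 176, 2000.
- Hennequin, G., Vogels, T. P., and Gerstner, W. Non-normal amplification in random balanced neuronal networks. *Phys. Rev. E* 86, 2012.
- Hu, Y. and Sompolinsky, H. The spectrum of covariance matrices of randomly connected recurrent neuronal networks with linear dynamics. *PLoS Comput. Biol.* 18, 2022.
- Luecking, D. H. Trace ideal criteria for Toeplitz operators. *J. Funct. Anal.* 73, 1987.
- Nguyen, H. H. and O'Rourke, S. The elliptic law. *Int. Math. Res. Not.*, 2015.
- Nica, A. and Speicher, R. *Lectures on the Combinatorics of Free Probability.* Cambridge University Press, 2006.
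- O'Rourke, S. and Renfrew, D. Low rank perturbations of large elliptic random matrices. *Electron. J. Probab.* 19, 2014.
- † Pachitariu, M. et al. A critical initialization for biological neural networks. bioRxiv preprint, 2025.
- Tao, T. and Vu, V. Random matrices: universality of ESDs and the circular law. *Ann. Probab.* 38, 2010.
- Yan, G. et al. Spectrum of controlling and observing complex networks. *Nature Physics* 11, 2015.
- † Zavatone-Veth, J. A. Stationary covariance spectra of discrete-time non-normal random recurrent dynamics. Preprint, 2026.

## A Free probability calculations

In the appendices $V=1$. The constants $c,C>0$ may depend on $a$, $b$ and $k$, and may change from line to line.

### A.1 Standard facts

We use the following published results.

**(F1)** (Nica & Speicher, Lecture 14.) Write a word in $a$, $a^*$ and letters from an algebra free from $\{a,a^*\}$ around a circle. Its trace is a sum over the non-crossing partitions of the letters $a,a^*$. Draw each block as its convex hull. Each block contributes its free cumulant. Each remaining region of the disc contributes the trace of the other letters on its boundary, in cyclic order.

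**(F2)** (Nica & Speicher, Lecture 15; Haagerup & Larsen.) The product of an $R$-diagonal element and an element $*$-free from it is $R$-diagonal. The spectral radius of a bounded $R$-diagonal element equals its $2$-norm.

**(F3)** (Nica & Speicher.) A standard circular element can be written as $up$, where $u$ is a Haar unitary $*$-free from $p\ge0$. The elements $p_j=u^jpu^{-j}$, $j\in\mathbb Z$, are free. All free cumulants of $p^2$ equal $1$.

**(F4)** (Haagerup & Larsen.) If $x,y$ are $*$-free and $R$-diagonal, the symmetrized law of $|x+y|$ is the free additive convolution of the symmetrized laws of $|x|$ and $|y|$.

**(F5)** (Belinschi & Bercovici.) If $\mu=\mu_1\boxplus\mu_2$ with $\mu_1,\mu_2$ symmetric, then for each $\eta>0$ there are $t_1,t_2>0$ such that
$$
\int\frac{\eta\,d\mu(\sigma)}{\eta^2+\sigma^2}=\int\frac{t_j\,d\mu_j(\sigma)}{t_j^2+\sigma^2}=\frac1{t_1+t_2-\eta},\qquad j=1,2 .
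$$
This is subordination on the imaginary axis.

**(F6)** (Fack & Kosaki.) Let $X,Y\ge0$ and $0<\beta\le1$. The quantities $\tau(\mathbf 1\{X>x\})$ and $\tau(X^\beta)$ are monotone in $X$, and
$$
\tau(\mathbf 1\{X+Y>x+y\})\le\tau(\mathbf 1\{X>x\})+\tau(\mathbf 1\{Y>y\}),\qquad\tau((X+Y)^\beta)\le\tau(X^\beta)+\tau(Y^\beta).
$$

### A.2 Behavior near the edge

**Lemma A.1.**

1. *If $f(z)<1$, then $z-w$ is invertible and $R(z)=\sum_{m\ge0}h(z)(ah(z))^m$ converges in norm.*
2. *We have $\partial_z\varphi(E,E)=-\alpha<0$, and $1-f(E+x+\mathrm i\omega)\ge c\min(1,x+\omega^2)$ for $x\ge0$.*
3. *Outside any fixed neighborhood of $E$, we have $\|R(z)\|\le C/(1+|z|)$ on $\{\operatorname{Re}z\ge E\}$.*
4. *For $z=E+\delta+\mathrm i\omega$ and $z'=E+\delta+\mathrm i\omega'$ with $0<\delta\le1$, we have $|1-\varphi(z,z')|\ge c\min(1,\delta+|\omega-\omega'|)$.*

*Proof.* By (F2), $ah(z)$ has spectral radius $\|ah(z)\|_2=\sqrt{f(z)}$. Since $z-w=(1-ah(z))(z-b)$, part 1 follows.

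The function $f=\|h\|_2^2$ is smooth and subharmonic near $\{\operatorname{Re}z\ge E\}$, and it vanishes at infinity. The maximum principle gives $f<1$ for $\operatorname{Re}z>E$, and Hopf's lemma gives $\alpha>0$. At $E$ we have $\partial_xf=2\operatorname{Re}\partial_z\varphi$ and $0=\partial_\omega f=-2\operatorname{Im}\partial_z\varphi$. Hence $\partial_z\varphi(E,E)=-\alpha$. Taylor's formula reads
$$
1-f(E+x+\mathrm i\omega)=2\alpha x+\kappa\omega^2+O(x^2+x|\omega|+|\omega|^3). \tag{7}
$$
With compactness this proves part 2. Part 3 follows from parts 1 and 2 and the continuity of the resolvent.

By Cauchy–Schwarz, $|1-\varphi(z,z')|\ge1-\frac12(f(z)+f(z'))$. This is always at least $c\delta$, and it is bounded below by a constant unless both points are close to $E$. When both are close to $E$,
$$
\varphi(z,z')=f(z')-\mathrm i(\omega-\omega')(\alpha+o(1)). \tag{8}
$$
Since $f$ is real, $|\operatorname{Im}\varphi(z,z')|\ge\alpha|\omega-\omega'|/2$ there. This proves part 4. ∎

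### A.3 Products of resolvents

For points with $f(z_j)<1$, let
$$
M_k(z_1,\dots,z_k)=\tau\big(R(z_1)R(z_1)^*\cdots R(z_k)R(z_k)^*\big).
$$
Label the vertices of a $2k$-gon by these factors, in order. A *chord* $(j,l)$ joins the vertex $R(z_j)$ to the vertex $R(z_l)^*$. It may be a side of the polygon. For $k\ge2$, a *quadrangulation* consists of all $2k$ sides and $k-2$ diagonal chords that cut the polygon into $k-1$ quadrilaterals.

The next expansion adapts the diagram method of Haagerup, Kemp & Speicher (2010), who treated $b=0$ at a single spectral parameter.

**Lemma A.2.** *We have $M_1=f/(1-f)$. For $k\ge2$ there is a finite expansion*
$$
M_k=\sum_\Gamma m_\Gamma(z_1,\dots,z_k)\prod_{(j,l)\in\mathcal C(\Gamma)}\frac1{1-\varphi(z_j,z_l)} \tag{9}
$$
*with the following properties.*

1. *Each $\mathcal C(\Gamma)$ is a set of non-crossing chords with at most $k-2$ diagonals. It has $3k-2$ chords only if it is a quadrangulation.*
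2. *Each $m_\Gamma$ is a constant times a product of traces of words in the $h(z_j)$ and $h(z_j)^*$. Each of these $2k$ letters occurs at least once.*
3. *For each quadrangulation $Q$, we have $\sum_{\Gamma:\,\mathcal C(\Gamma)=Q}m_\Gamma(E,\dots,E)=v^{k-1}$.*

*Proof.* Expand each resolvent by Lemma A.1 and apply (F1). The circle splits into $2k$ arcs, one for each factor. An arc contains $a$ or $a^*$, but not both. A block with non-zero cumulant alternates, so it meets each arc at most once.

Consider the blocks of size two that join two given arcs. They are parallel, and no other block fits between them. The region between two consecutive ones contains one letter $h(z_j)$ and one letter $h(z_l)^*$, so it contributes $\varphi(z_j,z_l)$.

Collapse each such bundle to a single pair, and call the resulting diagram $\Gamma$. Let $m_\Gamma$ be its weight in (F1), and let $\mathcal C(\Gamma)$ be its set of pairs. Summing over the sizes of the bundles gives the geometric series in (9). These converge absolutely, because $|\varphi(z_j,z_l)|^2\le f(z_j)f(z_l)<1$.

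Two disjoint convex hulls are separated by a line, so two blocks meet at most two common arcs. Distinct blocks of $\Gamma$ therefore meet distinct sets of arcs, and there are finitely many $\Gamma$. Part 2 holds because every arc contains a letter $h$ or $h^*$. For $k=1$ there are two collapsed diagrams, which give $f+f^2/(1-f)=f/(1-f)$.

Now let $k\ge2$. Chords join vertices of opposite parity. So $d$ diagonals cut the polygon into $d+1$ faces with at least four sides each. Hence $2k+2d\ge4(d+1)$, which gives part 1.

Suppose that $\mathcal C(\Gamma)=Q$, and evaluate $m_\Gamma$ at $z_j=E$. Each of the $2k$ regions cut off by a side contributes $\tau(hh^*)=1$. Each quadrilateral is either empty or contains exactly one block of size four, and these choices are independent.

An empty quadrilateral contributes $\tau((hh^*)^2)$. An occupied one contributes the fourth cumulant $\tau((aa^*)^2)-2$, times four factors $\tau(hh^*)=1$. The two options add up to $v$, which gives part 3. ∎

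### A.4 Frequency integrals

Set $I_1=1$. For $k\ge2$, with $u_1=0$, set
$$
I_k=\sum_Q\int_{\mathbb R^{k-1}}\prod_{(j,l)\in Q}\frac1{1+\mathrm i(u_j-u_l)}\ \frac{du_2\cdots du_k}{(2\pi)^{k-1}} ,
$$
where the sum is over quadrangulations.

Let $\chi(u)=(1+|u|)^{-1}$, and read indices cyclically. The sides of $Q$ bound the integrand by $\prod_{j=1}^k\chi(u_{j+1}-u_j)$. The integral of this product is the $k$-fold convolution $\chi^{*k}(0)$. Since $\chi\in L^{k/(k-1)}$, Young's inequality shows that $\chi^{*k}$ is bounded. Approximating $\chi$ by compactly supported functions shows that $\chi^{*k}$ also vanishes at infinity.

**Lemma A.3.** $I_k=2^{1-k}\,\mathrm{Cat}_{k-1}$.

*Proof.* Take $b=0$ and $a$ circular, so that $E=v=1$. For $q=1-\varepsilon$, consider the discrete-time covariance
$$
S=\sum_{m\ge0}q^ma^m(a^*)^m=\frac1q\int_{-\pi}^{\pi}(RR^*)(q^{-1/2}e^{\mathrm i\omega})\,\frac{d\omega}{2\pi}.
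$$
We compute the moments $s_k=\tau(S^k)$ in two ways. Note that $s_1=1/\varepsilon$, and let $k\ge2$.

First we use (9). Here $\varphi(z_j,z_l)=qe^{-\mathrm i(\omega_j-\omega_l)}$, so
$$
|M_k|\le C\varepsilon^{2-2k}\prod_{j=1}^k\big(\varepsilon+\operatorname{dist}(\omega_{j+1}-\omega_j,2\pi\mathbb Z)\big)^{-1}.
$$
By rotation invariance we may fix $\omega_1=0$. Write $\omega_j=\varepsilon u_j$, with the first $k-1$ increments $\omega_{j+1}-\omega_j$ ranging over $(-\pi,\pi]$. By Lemma A.2, $\varepsilon^{3k-2}M_k$ converges pointwise to the sum of the integrands in $I_k$. It is bounded by
$$
C\sum_{|m|\le k}\chi(u_k-2\pi m/\varepsilon)\prod_{j<k}\chi(u_{j+1}-u_j).
$$
The term $m=0$ is a fixed integrable function. The other terms have integrals $C\chi^{*k}(2\pi m/\varepsilon)\to0$. Dominated convergence gives $\varepsilon^{2k-1}s_k\to I_k$.

Next we use (F3). We have $a^m(a^*)^m=p_1\cdots p_{m-1}p_m^2p_{m-1}\cdots p_1$ and $a^*a=p_0^2$. So $S$ is free from $a^*a$, just as it would be with untied weights. Since $S-1=qaSa^*$, the moment–cumulant formula gives
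$$
\tau((S-1)^k)=q^k\tau\big((Sa^*a)^k\big)=q^k\sum_{\pi\in NC(k)}\prod_{B\in\pi}s_{|B|}.
$$
This is a moment form of the closed discrete-time equation mentioned in the introduction.

The left side is $s_k+O(\varepsilon^{3-2k})$. A partition with $r$ blocks contributes $O(\varepsilon^{r-2k})$. The partitions with two blocks sum to $\frac k2\sum_{j=1}^{k-1}s_js_{k-j}$. Therefore
$$
(1-q^k)s_k=\frac k2\sum_{j=1}^{k-1}s_js_{k-j}+O(\varepsilon^{3-2k}).
$$
Multiplying by $\varepsilon^{2k-2}$ and letting $\varepsilon\to0$ gives $I_k=\frac12\sum_{j=1}^{k-1}I_jI_{k-j}$. This is the Catalan recursion for $2^{k-1}I_k$. ∎

### A.5 Proof of Theorem 2.3

Let $z_j=E+\delta+\mathrm i\omega_j$ with $\delta\le1$. By (3),
$$
\tau(\Sigma_\delta^k)=(2\pi)^{-k}\int M_k\,d\omega_1\cdots d\omega_k .
$$
For $k=1$ we have $M_1\le C/(\delta+\omega^2)$. The claim follows from (7) by substituting $\omega=\sqrt\delta\,\theta$.

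Let $k\ge2$. By Lemma A.2, $|m_\Gamma|\le C\prod_j(1+\omega_j^2)^{-1}$. We apply Lemma A.1 to the sides $(j,j)$, the sides $(j+1,j)$, and the at most $k-2$ diagonals. This gives
$$
|M_k|\le C\delta^{2-k}\prod_{j=1}^k\frac1{\delta+\omega_j^2}\prod_{j=1}^k(1+L_j),\qquad L_j=\frac1{\delta+|\omega_{j+1}-\omega_j|}. \tag{10}
$$
We split this bound using
$$
\prod_j(1+L_j)\le\prod_jL_j+\sum_l\prod_{j\ne l}(1+L_j).
$$

In each term of the last sum, the frequencies are coupled along a path. We integrate them one at a time from one end, using
$$
\sup_{\omega'}\int\frac{1+(\delta+|\omega-\omega'|)^{-1}}{\delta+\omega^2}\,d\omega\le\frac{C\log(2/\delta)}\delta ,\qquad\int\frac{d\omega}{\delta+\omega^2}=\frac\pi{\sqrt\delta}.
$$
These parts of (10) have integral $O(\delta^{5/2-2k}\log^{k-1}(2/\delta))$, which is $o(\delta^{3/2-2k})$.

Now substitute $\omega_j=\sqrt\delta\,\theta+\delta u_j$ with $u_1=0$. The Jacobian is $\delta^{k-1/2}$, so
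$$
\delta^{2k-3/2}\tau(\Sigma_\delta^k)=(2\pi)^{-k}\int\delta^{3k-2}M_k\,d\theta\,du_2\cdots du_k .
$$
The integrand is bounded by the integrable function $C(1+\theta^2)^{-1}\prod_j\chi(u_{j+1}-u_j)$, plus a function whose integral tends to zero. We may therefore pass to the pointwise limit.

By (7) and (8),
$$
\delta^{-1}\big(1-\varphi(z_j,z_l)\big)\to\Delta+\mathrm i\alpha(u_j-u_l),\qquad\Delta=2\alpha+\kappa\theta^2 .
$$
Only the terms of (9) with $3k-2$ chords survive, and each quadrangulation has total weight $v^{k-1}$. Rescaling the $u_j$ by $\Delta/\alpha$ gives the limit
$$
(v/\alpha)^{k-1}I_k\int\Delta^{1-2k}\,\frac{d\theta}{2\pi}.
$$
By Lemma A.3 this is (4). ∎

## B Estimates at criticality

In this appendix $v>0$.

### B.1 Singular values of one resolvent

**Lemma B.1.** *There is a neighborhood $U$ of $E$ such that $\tau(\mathbf 1\{|R(z)|>t\})\le Ct^{-4/3}$ for all $t>0$ and all $z\in U$ with $f(z)<1$.*

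*Proof.* Let $\mu,\mu_1,\mu_2$ be the symmetrized laws of $|z-w|$, $|z-b|$ and $|a|$. If $u$ is a Haar unitary $*$-free from $a$ and $b$, then $(ua,b)$ has the same $*$-distribution as $(a,b)$. So $|z-w|$ has the law of $|u^*(z-b)-a|$. Facts (F2) and (F4) give $\mu=\mu_1\boxplus\mu_2$.

Fix $\eta\in(0,1]$, take $t_1,t_2$ from (F5), and define
$$
\psi_j(t)=\Big(\int\frac{d\mu_j(\sigma)}{t^2+\sigma^2}\Big)^{-1}-t^2\ \ge0 .
$$
The equations in (F5) become
$$
t_1(t_2-\eta)=\psi_1(t_1),\qquad t_2(t_1-\eta)=\psi_2(t_2).
$$
The derivative of $\psi_j$ with respect to $t^2$ is the variance of $(t^2+\sigma^2)^{-1}$ under $\mu_j$, divided by its squared mean. So $\psi_j$ is non-decreasing, and its limit at infinity is $\int\sigma^2d\mu_j$. In particular,
$$
\psi_2\le1<1/f(z)=\psi_1(0)\le\psi_1\le C .
$$
It follows that $t_1\ge\eta$ and $t_2\le\eta+C/t_1$. Subtracting the two equations gives
$$
\big(\psi_1(t_1)-1\big)+\big(1-\psi_2(t_2)\big)=\eta(t_2-t_1)\le C\eta/t_1. \tag{11}
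$$

Both terms on the left are non-negative. Since $v>0$, one of the following cases applies.

- *$|E-b|$ is not a scalar.* By continuity, $d\psi_1/d(t^2)\ge c$ for $t\in[0,1]$ and $z$ in a small neighborhood $U$. Hence $\psi_1(t_1)-1\ge c\min(1,t_1)^2$.
- *$|a|$ is not a scalar.* Then $\psi_2$ is strictly increasing, and $\psi_2(t)=1-\operatorname{Var}_{\mu_2}(\sigma^2)\,t^{-2}+O(t^{-4})$ for large $t$. Hence $1-\psi_2(t_2)\ge c\min(1,1/t_2)^2\ge c'\min(1,t_1)^2$.

In either case, (11) gives $t_1\le C\eta^{1/3}$. Therefore
$$
\mu([-\eta,\eta])\le2\eta\int\frac{\eta\,d\mu}{\eta^2+\sigma^2}=2\eta\int\frac{t_1\,d\mu_1}{t_1^2+\sigma^2}\le2\eta\,t_1f(z)\le C\eta^{4/3}.
$$
Taking $\eta=1/t$ proves the claim for $t\ge1$. It is trivial for $t<1$. ∎

**Lemma B.2.** *Let $p=7/5$. For every $x>0$,*
$$
\int_{\mathbb R}\|R(E+x+\mathrm i\omega)^2\|_p^p\,d\omega\le C/x .
$$

*Proof.* Let $z\in U$ and $D=1-f(z)>0$. By Lemma A.2, $\|R(z)\|_2^2\le1/D$. Split the spectrum of $|R(z)|$ at $T=D^{-3/2}$, and use Lemma B.1 below $T$. This gives
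$$
\|R(z)\|_p^p\le CT^{p-4/3}+T^{p-2}/D\le CD^{2-3p/2}.
$$

The function $f$ is Lipschitz near $E$. So for $z$ in a smaller neighborhood $U'$, the same bound holds on a disc of radius $cD$ around $z$. Since $R^2=-R'$, Cauchy's estimate in the norm $\|\cdot\|_p$ gives
$$
\|R(z)^2\|_p^p\le CD^{2-5p/2}=CD^{-3/2}.
$$

For $z=E+x+\mathrm i\omega\in U'$ this is at most $C(x+\omega^2)^{-3/2}$. Outside $U'$, Lemma A.1 gives the bound $C(1+x+|\omega|)^{-14/5}$. Both bounds have $\omega$-integral at most $C/x$. ∎

### B.2 From integrals to sums

Fractional moments are subadditive over sums, but not over integrals. We bridge the gap with the sampling argument for Bergman spaces (Coifman & Rochberg, 1980; Luecking, 1987), applied to operator-valued functions.

**Lemma B.3.** *Let $m(x)=\min(x,\delta)$ and $p=7/5$. Let $G$ be holomorphic on $\{x+\mathrm i\omega:x>0\}$ with values in the algebra, and suppose that $\iint m\|G\|^2\,dx\,d\omega<\infty$. Then $B=\iint m\,GG^*\,dx\,d\omega$ satisfies*
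$$
\tau(B^{p/2})\le C\iint m(x)^{p/2}x^{p-2}\,\|G(x+\mathrm i\omega)\|_p^p\,dx\,d\omega
$$
*with an absolute constant $C$.*

*Proof.* Let $1/\varepsilon$ be a large integer. Tile each strip $2^l\le x\le2^{l+1}$, $l\in\mathbb Z$, by closed squares $K$ of side $\varepsilon2^l$. Let $\widetilde K$ be the disc of radius $2^{l-1}$ with the same center as $K$. On $\widetilde K$, both $x$ and $m$ vary by a bounded factor. Every point lies in $O(\varepsilon^{-2})$ of these discs.

Put $m_K=\iint_Km$, and choose $\zeta_K\in K$ to minimize $\|G\|_p$ on $K$. For a vector $\xi$ in the underlying Hilbert space, the function $\Phi(\zeta)=G(\zeta)^*\xi$ is antiholomorphic. Cauchy's estimate and the mean value inequality give, for $\zeta\in K$,
$$
\|\Phi(\zeta)-\Phi(\zeta_K)\|^2\le\frac{C\varepsilon^2}{|\widetilde K|}\iint_{\widetilde K}\|\Phi\|^2 .
$$
Integrate against $m$ and sum over $K$. Since $|K|/|\widetilde K|=O(\varepsilon^2)$, we get
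$$
\iint m\|\Phi\|^2\le2\sum_Km_K\|\Phi(\zeta_K)\|^2+C\varepsilon^2\iint m\|\Phi\|^2 .
$$
Fix $\varepsilon$ so that $C\varepsilon^2\le1/2$. As $\xi$ was arbitrary,
$$
B\le4\sum_Km_K\,G(\zeta_K)G(\zeta_K)^* .
$$
The sum converges in norm, by the mean value inequality for $\|G\|^2$. Now (F6) gives
$$
\tau(B^{p/2})\le\sum_K(4m_K)^{p/2}\|G(\zeta_K)\|_p^p .
$$
On $K$ we have $m_K\asymp m(x)x^2$ and $|K|\asymp x^2$. By the choice of $\zeta_K$, the sum is bounded by the stated integral. ∎

### B.3 Proof of Lemma 3.1

Take $G(\zeta)=R(E+\delta'+\zeta)^2$. It is bounded on the right half-plane and decays as $|\zeta|^{-2}$, so Lemma B.3 applies. By Plancherel's theorem,
$$
\int(GG^*)(x+\mathrm i\omega)\,\frac{d\omega}{2\pi}=\int_0^\infty t^2e^{-2(E+\delta'+x)t}\,e^{tw}e^{tw^*}dt .
$$
We also have $\int_0^\infty4t^2\min(x,\delta)e^{-2xt}dx=1-e^{-2\delta t}$. Therefore
$$
\Sigma_{\delta'}-\Sigma_{\delta'+\delta}=\frac2\pi B .
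$$
Lemmas B.2 and B.3 now give
$$
\tau\big((\Sigma_{\delta'}-\Sigma_{\delta'+\delta})^{7/10}\big)\le C\int_0^\infty\min(x,\delta)^{7/10}\,x^{-8/5}\,dx=C'\delta^{1/10},
$$
with a constant that does not depend on $\delta$ or $\delta'$. ∎
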